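# Beyond 1 − κ/e for Uncapacitated Epidemic Surveillance over Outbreak Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

When an outbreak is suspected, a health agency must divide a limited testing budget among regions, usually before it knows their prevalences. For a single known prevalence vector, Neagu, Keithley, Zan, Pemmaraju and Adhikari formulated two lattice objectives for this task and gave a $(1-\kappa/e-\epsilon)$-approximation, where $\kappa$ is the total curvature. We improve this guarantee on the larger class of objectives given by an explicit list of $m$ weighted outbreak scenarios on $K$ regions. As in their model, samples are independent given the prevalences, and the budget is the only constraint. If all prevalences are at most $p$, our deterministic algorithm achieves the ratio

$$1-\chi\,\theta(p)-\epsilon,\qquad \theta(p)=1-\frac{1-e^{-p}}{p}\le\min\Big\{\frac p2,\frac1e\Big\},$$

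where $\chi\le\kappa$ measures only the interaction between different regions. For fixed $\epsilon$ it uses $O(Km)$ arithmetic operations, up to logarithmic factors. Unless P = NP, the ratio cannot be improved by any constant for any fixed positive bounds on curvature and prevalence, and the dependence on $1/\epsilon$ cannot be made polynomial. For the two original objectives we obtain $1-\epsilon$, which also follows from known knapsack schemes. The new guarantee concerns overlapping scenarios, where those schemes do not apply.

**CCS Concepts:** • Theory of computation → Approximation algorithms analysis; • Applied computing → Health informatics.

**Keywords:** epidemic surveillance; lattice optimization; curvature; probabilistic coverage

## 1 Introduction

Testing is most valuable in the first weeks of an epidemic, when tests are scarce and little is known about where the disease has spread. Neagu et al. [17] study how many samples to collect in each of $K$ regions under a budget $B$. They maximize either the probability of detecting the outbreak (DLM) or the expected number of infected counties detected (ENCD). Their strongest result [17, Theorem 15] is a $(1-\kappa/e-\epsilon)$-approximation for both objectives. It is randomized and takes time $O(K^5\log^5B)$ for fixed $\epsilon$.

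Both objectives assume one known prevalence vector. A stochastic epidemic model instead produces many possible outbreaks, and the natural objective is an average over them. The argument of [17] extends to such averages, because it uses only monotonicity and diminishing returns. However, its guarantee tends to $1-1/e$ as the curvature tends to one, even if each sample has only a small chance of being positive. This raises two questions: *1) what is the best achievable ratio in terms of curvature and prevalence?* and *2) how quickly can it be achieved?*

We study these questions for $m$ explicitly listed scenarios, with arbitrary positive costs and no regional capacities. Let $p$ bound the prevalences, and put $\theta(p)=1-(1-e^{-p})/p$. This function is strictly increasing, with $\theta(p)\le p/2$ and $\theta(1)=1/e$. We make the following contributions.

- First, we give a deterministic $(1-\chi\theta(p)-\epsilon)$-approximation, where the *interaction curvature* $\chi$ is at most $\kappa$ (Theorem 11). This is strictly better than $1-\kappa/e-\epsilon$ whenever $\kappa>0$ and $p<1$. For fixed $\epsilon$, the number of arithmetic operations is nearly linear in $Km$.
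- Second, we obtain the ratio $1-\epsilon$ for any number of scenarios, provided the curvature of each scenario is bounded by a constant below one (Corollary 12).
- Third, for every fixed curvature bound $\kappa_0>0$ and prevalence bound $p>0$, we show that the ratio $1-\kappa_0\theta(p)+\epsilon$ is NP-hard to achieve (Theorem 14).
- Finally, we show that our guarantee cannot be achieved in time polynomial in the input size and $1/\epsilon$, unless P = NP (Theorem 15).

## 2 Related Work

Three bodies of work bear on our result.

**Curvature and Lattice Optimization:** Sviridenko, Vondrák and Ward [21] obtained $1-\kappa/e-\epsilon$ under a matroid constraint by splitting off a linear part of the objective. They also showed that $1-\kappa/e$ is the limit for general monotone submodular functions. Yoshida [22] obtained the same ratio under a knapsack constraint, and Neagu et al. [17] transferred it to the lattice through the reduction of Ene and Nguyen [10]. Soma and Yoshida [20] split off an M$^\natural$-concave part under a cardinality constraint. Our interaction curvature follows their idea of measuring the distance from a tractable class larger than the linear functions.

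**Concave Coverage and Knapsack:** Suppose all positive prevalences equal $p$ and the constraint is a cardinality or matroid constraint. Barman, Fawzi and Fermé [6], extending Dudycz et al. [8], showed that the optimal ratio is then $1-\theta(p)$. See [12] for faster algorithms. Thus earlier work gives a loss of $\kappa/e$ in general and a loss of $\theta(p)$ in this special case. We show that on the uncapacitated lattice the two savings multiply.

With a single known prevalence vector, ENCD is a separable concave knapsack problem, and so is DLM after a logarithmic transformation. Hochbaum's fully polynomial approximation scheme [14] therefore applies to both; see [7] for recent progress on knapsack schemes. We claim no improvement over such schemes in these two cases.

**Surveillance over Scenarios:** Averaging over simulated outbreaks is standard in sensor placement and infection monitoring [1, 15]. The resulting objective is the uncapacitated case of bipartite budget allocation [3], which has a $(1-1/e)$-approximation under a knapsack constraint [19]. Budget allocation is also the application that Yoshida [22] gives for his curvature theorem.

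## 3 Preliminaries

We write $\mathbf e_i$ for the $i$-th unit vector and $h(\mathbf y\mid\mathbf x)=h(\mathbf x+\mathbf y)-h(\mathbf x)$, and we set $0^0=1$. Running times count arithmetic operations, including comparisons, integer rounding, exponentials and logarithms.

**Diminishing Returns:** All our objectives are monotone and vanish at $\mathbf 0$.

**DEFINITION 1 (DR-SUBMODULARITY).** A function $h:\mathbb Z_+^K\to\mathbb R$ is DR-submodular if $h(\mathbf e_i\mid\mathbf x)$ is nonincreasing in $\mathbf x$ for every $i$.

For such a function, $h(\mathbf y\mid\mathbf x)$ is nonincreasing in $\mathbf x$ for every $\mathbf y\ge\mathbf 0$. Telescoping gives

$$h\Big(\sum_j\mathbf x^j\,\Big|\,\mathbf a\Big)\le\sum_jh(\mathbf x^j\mid\mathbf a),\qquad\quad \sum_jh(\mathbf x^j\mid\mathbf x-\mathbf x^j)\le h(\mathbf x)\ \text{ if }\sum_j\mathbf x^j\le\mathbf x. \tag{1}$$

**Rounding:** We use pipage rounding in the following form.

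**LEMMA 2 (PIPAGE ROUNDING [2]).** *Let $H$ be nondecreasing, and multilinear with nonpositive mixed partial derivatives on each closed unit cell of the lattice. Let $\mathbf c>\mathbf 0$ and $\tau\ge0$, and suppose $c_i\le\tau$ for every fractional coordinate $i$ of $\mathbf y$. With $O(K)$ evaluations of $H$, one can find an integer vector $\lfloor\mathbf y\rfloor\le\mathbf x\le\lceil\mathbf y\rceil$ with $H(\mathbf x)\ge H(\mathbf y)$ and $\mathbf c\cdot\mathbf x\le\mathbf c\cdot\mathbf y+\tau$.*

PROOF. If $y_i$ and $y_j$ are fractional, then within the cell $H$ is convex along the cost-preserving direction $\mathbf e_i/c_i-\mathbf e_j/c_j$. Moving to the better endpoint makes one more coordinate integral. If a single fractional coordinate remains, round it up. □

We also use the elementary *product fact*: a product of nonnegative, nonincreasing, convex functions of one variable is convex.

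## 4 Problem Formulation

**Setup and Notation:** One unit of surveillance in region $i\in[K]$ costs $c_i\in(0,B]$. Let $b_i=\lfloor B/c_i\rfloor$, $b_{\max}=\max_ib_i$ and $c_{\min}=\min_ic_i$. Scenario $\omega\in[m]$, where $m\ge1$, has a weight $w_\omega\ge0$ and a prevalence vector $\mathbf p_\omega=(p_{i\omega})_i\in[0,p]^K$, where $0<p\le1$. Put $q_{i\omega}=1-p_{i\omega}$. We also allow a linear reward $\mathbf d\ge\mathbf 0$.

> **SCENARIO SURVEILLANCE:** Given the scenarios, the rewards, the costs and the budget, find $\mathbf x\in\mathbb Z_+^K$ with $\mathbf c\cdot\mathbf x\le B$ that maximizes
> $$h(\mathbf x)=\mathbf d\cdot\mathbf x+\sum_{\omega=1}^m w_\omega\Big(1-\prod_{i=1}^Kq_{i\omega}^{x_i}\Big).\tag{2}$$

If $\mathbf d=\mathbf 0$ and the weights sum to one, then $h$ is the probability of detecting a random outbreak. DLM is the case of one scenario. ENCD is the case of $K$ scenarios of weight one, each supported on its own region. Averages of either objective over prevalence vectors also have the form (2).

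The marginal gain $h(\mathbf e_i\mid\mathbf x)=d_i+\sum_\omega w_\omega p_{i\omega}\prod_jq_{j\omega}^{x_j}$ is nonnegative and nonincreasing in $\mathbf x$, so $h$ is monotone and DR-submodular. Let $\mathbf x^*$ be optimal, $\mathrm{OPT}=h(\mathbf x^*)$, and $V=\max_ih(\mathbf e_i)\le\mathrm{OPT}$. We assume $V>0$, since otherwise $h$ is zero.

## 5 Approach

We divide the scenarios into two classes. The first carries at most about a $\chi$ fraction of the value, and we replace it by a concave function at a relative loss of $\theta(p)$. On the second we can afford almost no loss. We show that it is nearly separable on allocations that are spread thinly over the regions. The algorithm then either finds a good spread allocation or finds a short list of regions, one of which can safely be given resources.

For $\epsilon\in(0,1)$, fix

$$\delta=\frac1{\lceil15/\epsilon\rceil},\qquad\gamma=\delta^2,\qquad t=\frac2\delta,\qquad M=\frac t\gamma,\qquad\eta=\frac\delta t,\qquad T=\frac1{\delta\eta}.$$

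We abbreviate $\theta=\theta(p)$.

### 5.1 Curvature between regions

Let $\mathbf b_{-i}=\mathbf b-b_i\mathbf e_i$.

**DEFINITION 3 (TOTAL AND INTERACTION CURVATURE).** The total curvature $\kappa$ and the interaction curvature $\chi$ are the least numbers in $[0,1]$ such that, for all $i$ and all integers $0\le k\le b_i$,

$$h(\mathbf e_i\mid\mathbf b-\mathbf e_i)\ge(1-\kappa)h(\mathbf e_i),\qquad h(k\mathbf e_i\mid\mathbf b_{-i})\ge(1-\chi)h(k\mathbf e_i).$$

Here $\kappa$ is the box curvature of [17, Eq. (1)]. Measuring it on a larger box can only increase it.

**PROPOSITION 4.** *We have $\chi\le\kappa$. If $h$ is separable, then $\chi=0$.*

PROOF. Diminishing returns give $h(k\mathbf e_i\mid\mathbf b_{-i})\ge k\,h(\mathbf e_i\mid\mathbf b-\mathbf e_i)\ge(1-\kappa)k\,h(\mathbf e_i)\ge(1-\kappa)h(k\mathbf e_i)$. The second claim is immediate. □

Call a scenario $\omega$ *confined* if there is a region $i(\omega)$ with

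$$\sum_{j\ne i(\omega)}p_{j\omega}b_j\le1/\delta,\tag{3}$$

and *widespread* otherwise. Write $h=h_{\rm con}+h_{\rm wide}$ accordingly, with the linear term in $h_{\rm con}$. Our benchmark is

$$\Gamma=h_{\rm con}+(1-\theta)h_{\rm wide},$$

which again has the form (2).

**LEMMA 5 (WIDESPREAD SCENARIOS CARRY LITTLE VALUE).** *We have $h_{\rm wide}(\mathbf x^*)\le(\chi+\delta)\mathrm{OPT}$. Hence $\Gamma(\mathbf x^*)\ge(1-\chi\theta-\delta)\mathrm{OPT}$.*

PROOF. We may assume $\chi+\delta<1$. For a widespread $\omega$ and any $i$, we have $\prod_{j\ne i}q_{j\omega}^{b_j}\le e^{-1/\delta}\le\delta$. Therefore $h_{\rm wide}(k\mathbf e_i\mid\mathbf b_{-i})\le\delta\,h(k\mathbf e_i)$. Add the coordinates of $\mathbf x^*\le\mathbf b$ one at a time. Diminishing returns, Definition 3 and (1) give

$$h_{\rm con}(\mathbf x^*)\ge\sum_ih_{\rm con}(x_i^*\mathbf e_i\mid\mathbf b_{-i})\ge(1-\chi-\delta)\sum_ih(x_i^*\mathbf e_i)\ge(1-\chi-\delta)\mathrm{OPT}.\qquad□$$

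### 5.2 A reference allocation

Given a threshold $\tau$, call region $i$ *cheap* if $c_i\le\tau$ and *expensive* otherwise. Let $C(\mathbf x)$ be the cost of the cheap coordinates of $\mathbf x$. With $l$ ranging over $\mathbb Z_+$, define

$$\mathcal T=\{0\}\cup\{2^lc_{\min}\le2B\},\qquad\mathcal D=\{0\}\cup\{(1+\delta)^lc_{\min}\le(1+\delta)B\}.$$

**LEMMA 6 (REFERENCE ALLOCATION).** *There are $\tau\in\mathcal T$, $D\in\mathcal D$ and $\mathbf x^\circ\in\mathbb Z_+^K$ such that $\mathbf x^\circ$ has at most $t$ units in expensive regions, and*

$$\Gamma(\mathbf x^\circ)\ge(1-\delta)\Gamma(\mathbf x^*),\qquad\mathbf c\cdot\mathbf x^\circ\le B-\tau,\qquad C(\mathbf x^\circ)\le D\le(1+\delta)C(\mathbf x^\circ).$$

PROOF. If $\mathbf x^*$ has fewer than $t$ units, take $\tau=0$ and $\mathbf x^\circ=\mathbf x^*$.

Otherwise, let $c'$ be the cost of its $t$-th most expensive unit, and choose $\tau\in\mathcal T\cap[c',2c']$. Split the $t$ most expensive units into $1/\delta$ pairs. By (1), removing some pair lowers $\Gamma$ by at most $\delta\Gamma(\mathbf x^*)$. Let $\mathbf x^\circ$ be the result. The removal saves at least $2c'\ge\tau$, and fewer than $t$ units cost more than $\tau$.

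In both cases $C(\mathbf x^\circ)$ is zero or lies in $[c_{\min},B]$, so a suitable $D$ exists. □

The algorithm tries every pair $(\tau,D)$. In the analysis of its ratio, $\tau$, $D$ and $\mathbf x^\circ$ are those of Lemma 6.

### 5.3 A concave surrogate

Fix an integer *base* $\mathbf a$ of resources already committed, with $C(\mathbf a)\le D$. Put $w^{\mathbf a}_\omega=w_\omega\prod_iq_{i\omega}^{a_i}$. For real $\mathbf y\ge\mathbf 0$, define

$$\Phi(\mathbf y)=\sum_{\omega\text{ widespread}}w^{\mathbf a}_\omega\big(1-e^{-\mathbf p_\omega\cdot\mathbf y}\big),\qquad s(\mathbf y)=\sum_is_i(y_i),\qquad\Psi=\Phi+s.$$

For cheap $i$, the function $s_i$ is the piecewise linear interpolation of $k\mapsto h_{\rm con}(k\mathbf e_i\mid\mathbf a)$. For expensive $i$, we set $s_i(y)=y\,h_{\rm con}(\mathbf e_i\mid\mathbf a)$.

Both $\Phi$ and $s$ are concave, nondecreasing and zero at $\mathbf 0$. Every partial derivative of $\Phi$ is nonincreasing in every coordinate. The function $\Phi$ is the Poisson relaxation of coverage, whose concavity was exploited by Dughmi, Roughgarden and Yan [9].

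**LEMMA 7 (THE SURROGATE DOMINATES THE BENCHMARK).** *For every $\mathbf z\in\mathbb Z_+^K$, we have $h(\mathbf a)+\Psi(\mathbf z)\ge\Gamma(\mathbf a+\mathbf z)$.*

PROOF. By (1), $s(\mathbf z)\ge h_{\rm con}(\mathbf z\mid\mathbf a)$. Convexity of the exponential on $[0,p]$ gives $e^{-p_{i\omega}}\le1-(1-\theta)p_{i\omega}$. By the product fact, $\rho\mapsto1-\prod_i(1-\rho p_{i\omega})^{z_i}$ is concave on $[0,1]$, and it vanishes at zero. Hence

$$1-e^{-\mathbf p_\omega\cdot\mathbf z}\ge1-\prod_i\big(1-(1-\theta)p_{i\omega}\big)^{z_i}\ge(1-\theta)\Big(1-\prod_iq_{i\omega}^{z_i}\Big).$$

So $\Phi(\mathbf z)\ge(1-\theta)h_{\rm wide}(\mathbf z\mid\mathbf a)$, and thus $\Psi(\mathbf z)\ge\Gamma(\mathbf z\mid\mathbf a)$. Finally, $h(\mathbf a)\ge\Gamma(\mathbf a)$. □

### 5.4 Our approach: SPREAD-OR-COMMIT

The main subroutine is a conditional-gradient method for $\Psi$. It treats the two kinds of region differently.

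Each missing expensive unit is represented by a *slot*. We guess the marginal value of the unit and take the cheapest regions that attain it, a device from [4, 11, 22]. We spread the slot over $M$ such regions. Either the correct region is on this list, or every region on the list is an affordable substitute. Similar alternatives underlie parameterized approximation schemes for coverage [16, 18].

Cheap regions receive *packets*. A packet in region $i$ consists of $\pi_i=\beta/c_i$ units, possibly a fractional number, where $\beta=\gamma D/K$. If $D>0$, put

$$n=\big\lfloor(D-C(\mathbf a))/\beta\big\rfloor+K.$$

Placing a packet in region $i$ adds $\eta\pi_i\mathbf e_i$ to the current point $\mathbf y$. If $i$ has already received $k$ packets in the current round, the *gain* of this packet is

$$\Phi(\mathbf y+\eta\pi_i\mathbf e_i)-\Phi(\mathbf y)+\eta\big[s_i((k+1)\pi_i)-s_i(k\pi_i)\big].$$

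A region is *full* once it has received $K$ packets in the round. Packets are chosen by the decreasing-threshold rule of [4].

---

**Algorithm 1** SWEEP

**Input:** Base $\mathbf a$, number of slots $J\in\{0,\dots,t\}$, table $L\in\{0,\dots,t/\delta\}^{T\times J}$

**Output:** A set of marked regions and, unless the sweep aborts, a real vector

Set $\mathbf y=\mathbf y^0=\mathbf 0$. For $r=1,\dots,T$:

1. Replace $\mathbf y$ by $(1-\eta)\mathbf y$. Compute the score $\sigma_i=\partial_i\Phi(\mathbf y)+s_i(1)$ of each expensive region.
2. For each $j\le J$, let $R_{rj}$ consist of the $M$ cheapest expensive regions with $\sigma_i\ge L_{rj}\delta V/t$, or all of them if there are fewer. Mark these regions. If some $|R_{rj}|<M$, abort and return the marks. Otherwise add $\eta\sum_j\mathbf 1_{R_{rj}}/M$ to $\mathbf y$.
3. If $D=0$ or there is no cheap region, go to step 5. Let $G$ be the largest packet gain. Use the thresholds $G,(1-\delta)G,\dots$, down to the first one that is at most $\delta G/n$, and then the threshold $0$. For each threshold, scan the cheap regions. Place packets in a region while it is not full and its gain is at least the threshold. Stop as soon as $n$ packets have been placed.
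4. Mark the full regions. Then place one extra packet in every cheap region.
5. Record $\mathbf y^r=\mathbf y$.

Return the marks and the iterate $\mathbf y^r$ that maximizes $\Psi$.

---

Write $\mathbf y^r=(1-\eta)\mathbf y^{r-1}+\eta\mathbf v^r$. The output $\mathbf y$ is a nonnegative combination of the vectors $\mathbf v^r$, with coefficients summing to at most one. Let $\boldsymbol\mu^j$ be the same combination of the vectors $\mathbf 1_{R_{rj}}/M$. Each $\boldsymbol\mu^j$ has total mass at most one, and the expensive part of $\mathbf y$ is $\sum_j\boldsymbol\mu^j$.

**LEMMA 8 (SPREAD).** *The output satisfies $y_i\le\gamma$ for expensive $i$, $y_i\le5\gamma b_i$ for all $i$, and $C(\mathbf a+\mathbf y)\le(1+\delta)D$.*

PROOF. It suffices to check each $\mathbf v^r$. An expensive coordinate is at most $t/M=\gamma$. A cheap coordinate is at most $(K+1)\pi_i\le2\gamma(1+\delta)B/c_i\le5\gamma b_i$, because $B/c_i\le2b_i$. The packets cost at most $(n+K)\beta\le D-C(\mathbf a)+2\gamma D$, and $2\gamma\le\delta$. □

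Define the *commitment size* $u_i=1$ for expensive $i$, and $u_i=\lceil\gamma D/c_i\rceil$ for cheap $i$.

**LEMMA 9 (SPREAD OR COMMIT).** *Let $\mathbf a\le\mathbf x^\circ$ and $\mathbf z=\mathbf x^\circ-\mathbf a$. Let $o_1,\dots,o_J$ list the regions of the expensive units of $\mathbf z$, with repetitions. At least one of the following holds.*

*(a) Some sweep from $\mathbf a$ marks a region $i$ with $u_i\le z_i$.*

*(b) Some sweep from $\mathbf a$ with $J$ slots returns $\mathbf y$ such that $\Psi(\mathbf y)\ge(1-4\delta)\Psi(\mathbf z)-\delta V$, and each $\boldsymbol\mu^j$ is supported on regions of cost at most $c_{o_j}$.*

PROOF. Suppose (a) fails. The scores in round $r$ depend only on the earlier rows of $L$, and $0\le\sigma_i\le h(\mathbf e_i)\le V$. We may therefore define a table row by row through $L_{rj}=\lfloor t\sigma_{o_j}/(\delta V)\rfloor$.

Region $o_j$ meets the threshold for $R_{rj}$. It is not in $R_{rj}$, since otherwise (a) would hold. Hence $|R_{rj}|=M$, and every member of $R_{rj}$ has cost at most $c_{o_j}$ and score at least $\sigma_{o_j}-\delta V/t$. So this sweep does not abort, and the claim about supports holds.

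To bound the value, fix a round $r$ and put

$$\psi_i(x)=\partial_i\Phi(\mathbf y^r)\,x+s_i(x).$$

This function is concave and nondecreasing. Every point visited in the round after the shrinking in step 1 is at most $\mathbf y^r$, so the partial derivatives of $\Phi$ there are at least those at $\mathbf y^r$.

*Slots.* Let $\bar{\mathbf y}=(1-\eta)\mathbf y^{r-1}$, and let $\mathbf v$ be the expensive part of $\mathbf v^r$. Step 2 raises each exponent $\mathbf p_\omega\cdot\mathbf y$ by at most $\eta t=\delta$. During that step, each partial derivative therefore keeps at least a $1-\delta$ fraction of its value at $\bar{\mathbf y}$. It follows that

$$\Phi(\bar{\mathbf y}+\eta\mathbf v)-\Phi(\bar{\mathbf y})+\eta s(\mathbf v)\ge\eta(1-\delta)\sum_i\sigma_iv_i\ge\eta\Big[(1-\delta)\sum_{i\text{ expensive}}\psi_i(z_i)-\delta V\Big].\tag{4}$$

*Packets.* Let $\mathcal G$ be the total gain of the packets placed in step 3. We claim that

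$$\mathcal G\ge(1-2\delta)\,\eta\sum_{i\text{ cheap}}\psi_i(z_i).\tag{5}$$

This is trivial if step 3 is skipped, since $\mathbf z$ then has no cheap units. Otherwise, let $k_i$ be the number of packets that region $i$ receives in step 3, and put

$$\Delta_{ik}=\eta\big[\psi_i(k\pi_i)-\psi_i((k-1)\pi_i)\big].$$

For $k\le k_i$, the $k$-th packet of region $i$ has gain at least $\Delta_{ik}$. Let $G_i$ be the gain that one more packet in region $i$ would have at the end of step 3. Because of the extra packets of step 4, that packet would also keep the point below $\mathbf y^r$. Thus $G_i\ge\Delta_{i,k_i+1}\ge\Delta_{ik}$ for every $k>k_i$.

Gains never increase during step 3. After a complete scan, every region that is not full has gain below the threshold just used. Consequently, if region $i$ does not end full, then every packet placed in step 3 has gain at least $(1-\delta)G_i-\delta G/n$.

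Let $\xi_i=\lceil z_i/\pi_i\rceil$, and call the pairs $(i,k)$ with $i$ cheap and $1\le k\le\xi_i$ *targets*. There are at most $n$ targets, because $C(\mathbf z)\le D-C(\mathbf a)$. A full region is marked, so it has $z_i<u_i$. This gives $z_i<\gamma D/c_i=K\pi_i$, and hence $\xi_i\le K=k_i$.

Match each target with $k\le k_i$ to the $k$-th packet of region $i$. Any remaining target belongs to a region that is not full. If one exists, the final threshold $0$ ensures that $n$ packets were placed, so the remaining targets can be matched to distinct unused packets. Summing over the matching gives

$$\mathcal G\ge(1-\delta)\,\eta\sum_{i\text{ cheap}}\psi_i(\xi_i\pi_i)-\delta G.$$

The first packet placed has gain $G$, so $G\le\mathcal G$. Since $\xi_i\pi_i\ge z_i$ and $(1-\delta)/(1+\delta)\ge1-2\delta$, we obtain (5).

*Summing over rounds.* Put $\lambda=1-2\delta$. The packet gains telescope, and the extra packets have nonnegative gain. So (4) and (5) yield

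$$\Phi(\mathbf y^r)-\Phi((1-\eta)\mathbf y^{r-1})+\eta s(\mathbf v^r)\ge\eta P_r,\qquad P_r:=\lambda\big[\nabla\Phi(\mathbf y^r)\cdot\mathbf z+s(\mathbf z)\big]-\delta V.\tag{6}$$

For $x\ge0$, comparing power series gives $e^{\eta x}-1-\eta x\le\eta^2(e^x-1)$. Multiply by $e^{-x}$ and apply this to each widespread scenario to get

$$\Phi(\mathbf y)-\Phi((1-\eta)\mathbf y)\le\eta\nabla\Phi(\mathbf y)\cdot\mathbf y+\eta^2\Phi(\mathbf y).\tag{7}$$

Let $A_r=\nabla\Phi(\mathbf y^r)\cdot\mathbf y^r+s(\mathbf y^r)+\eta\Phi(\mathbf y^r)$. Concavity gives $s(\mathbf y^r)\ge(1-\eta)s(\mathbf y^{r-1})+\eta s(\mathbf v^r)$. Together with (6) and (7), this implies

$$\Psi(\mathbf y^r)-\Psi(\mathbf y^{r-1})\ge\eta(P_r-A_{r-1}).$$

Concavity of $\Phi$ also gives $\nabla\Phi(\mathbf y^r)\cdot(\lambda\mathbf z-\mathbf y^r)\ge\Phi(\lambda\mathbf z)-\Phi(\mathbf y^r)\ge\lambda\Phi(\mathbf z)-\Phi(\mathbf y^r)$. Therefore

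$$P_r-A_r\ge\lambda\Psi(\mathbf z)-(1+\eta)\Psi(\mathbf y^r)-\delta V.$$

Since $A_0=0\le A_T$ and $\eta T=1/\delta$, the returned vector $\mathbf y$ satisfies

$$\Psi(\mathbf y)\ge\Psi(\mathbf y^T)\ge\eta\sum_{r=1}^T(P_r-A_r)\ge\frac1\delta\Big[\lambda\Psi(\mathbf z)-(1+\eta)\Psi(\mathbf y)-\delta V\Big].$$

As $\eta\le\delta$, we get $(1+2\delta)\Psi(\mathbf y)\ge(1-2\delta)\Psi(\mathbf z)-\delta V$, which proves (b). □

### 5.5 Rounding a spread allocation

The surrogate ignores the interaction between regions in confined scenarios. We now show that this costs almost nothing on a spread vector.

**LEMMA 10 (ROUNDING).** *From the output $\mathbf y$ of a sweep, one can compute in $\delta^{-O(1)}Km$ operations an integer vector $\mathbf x$ with*

$$h(\mathbf x)\ge(1-8\delta)\big(h(\mathbf a)+\Psi(\mathbf y)\big).$$

*For the sweep of Lemma 9(b), this vector is feasible.*

PROOF. Let $\bar q_{i\omega}$ be the piecewise linear interpolation of $k\mapsto q_{i\omega}^k$. It is nonnegative, nonincreasing and convex. For an integer $k$ and $\phi\in[0,1]$, we have $\bar q_{i\omega}(k+\phi)=q_{i\omega}^k(1-\phi p_{i\omega})$. Hence

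$$1-p_{i\omega}y\le\bar q_{i\omega}(y)\le e^{-p_{i\omega}y}.\tag{8}$$

Extend $h$ to a function $H$ on real vectors by replacing $q_{i\omega}^{x_i}$ with $\bar q_{i\omega}(x_i)$ in (2). Then $H$ satisfies the hypotheses of Lemma 2.

*A random allocation.* Make the following choices independently. Slot $j$ puts one unit in region $i$ with probability $\mu^j_i$, and places nothing with the remaining probability. Cheap region $i$ receives $\lfloor y_i\rfloor$ or $\lceil y_i\rceil$ units, with mean $y_i$. Let $\mathbf X$ be the result.

Call the slots and the cheap regions *sources*. Source $\ell$ detects scenario $\omega$ with probability $\nu_{\ell\omega}$, which equals $\mathbf p_\omega\cdot\boldsymbol\mu^j$ for slot $j$ and $1-\bar q_{i\omega}(y_i)$ for cheap region $i$. By independence,

$$\mathbb E\,h(\mathbf a+\mathbf X)=h(\mathbf a)+\mathbf d\cdot\mathbf y+\sum_\omega w_\omega^{\mathbf a}\Big(1-\prod_\ell(1-\nu_{\ell\omega})\Big).\tag{9}$$

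By (8), each product is at most $e^{-\mathbf p_\omega\cdot\mathbf y}$. So the widespread scenarios contribute at least $\Phi(\mathbf y)$.

Now let $\omega$ be confined. If $i(\omega)$ is cheap, call that one source *exceptional*. By (3), (8) and Lemma 8, the detection probabilities of the nonexceptional sources sum to at most

$$\sum_{i\ne i(\omega)}p_{i\omega}y_i+\gamma\le5\gamma/\delta+\gamma\le6\delta.$$

The term $\gamma$ accounts for $i(\omega)$ when it is expensive. Every pair of sources contains a nonexceptional one, so Bonferroni's inequality gives

$$1-\prod_\ell(1-\nu_{\ell\omega})\ge\sum_\ell\nu_{\ell\omega}-\sum_{\ell<\ell'}\nu_{\ell\omega}\nu_{\ell'\omega}\ge(1-6\delta)\sum_\ell\nu_{\ell\omega}.$$

By the definition of $s$, we have $s(\mathbf y)=\mathbf d\cdot\mathbf y+\sum_{\omega\text{ confined}}w_\omega^{\mathbf a}\sum_\ell\nu_{\ell\omega}$. Thus (9) is at least $h(\mathbf a)+(1-6\delta)\Psi(\mathbf y)$.

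*A deterministic allocation.* Fix the slots one at a time by conditional expectations. This gives a vector $\mathbf x'$ that is integral on expensive regions, equals $\mathbf a+\mathbf y$ on cheap regions, and satisfies $H(\mathbf x')\ge h(\mathbf a)+(1-6\delta)\Psi(\mathbf y)$.

Multiply the cheap coordinates of $\mathbf x'$ by $\rho\in[0,1]$. By the product fact, $H$ is a nonnegative concave function of $\rho$. The choice $\rho=1-2\delta$ therefore keeps at least a $1-2\delta$ fraction of the value. Apply Lemma 2 to the scaled vector to obtain $\mathbf x$.

*Feasibility.* For the sweep of Lemma 9(b), slot $j$ costs at most $c_{o_j}$. So the expensive part of $\mathbf x$ costs no more than that of $\mathbf x^\circ$. By Lemmas 2, 6 and 8,

$$C(\mathbf x)\le(1-2\delta)(1+\delta)^2C(\mathbf x^\circ)+\tau\le C(\mathbf x^\circ)+\tau.$$

Hence $\mathbf c\cdot\mathbf x\le\mathbf c\cdot\mathbf x^\circ+\tau\le B$.

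*Running time.* Each slot has at most $MT+1$ outcomes, and the conditional expectations have the form (9). In the pipage stage, process the coordinates from left to right. For each scenario, store the product over finished coordinates and the suffix products over untouched ones. Each evaluation of $H$ then takes $O(m)$ operations. □

### 5.6 The approximation guarantee

---

**Algorithm 2** SPREAD-OR-COMMIT

**Input:** An instance of SCENARIO SURVEILLANCE, precision $\epsilon$

**Output:** A feasible allocation $\hat{\mathbf x}$

For each $(\tau,D)\in\mathcal T\times\mathcal D$, explore a tree of bases with root $\mathbf 0$. At a node $\mathbf a$:

1. Run SWEEP for every $J$ and $L$.
2. Round each returned vector by Lemma 10, and keep the feasible results.
3. For each marked region $i$, create the child $\mathbf a'=\mathbf a+u_i\mathbf e_i$, provided $\mathbf a'$ has at most $t$ expensive units and $C(\mathbf a')\le D$.

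Return the best allocation kept.

---

**THEOREM 11 (APPROXIMATION GUARANTEE).** *Consider an instance of SCENARIO SURVEILLANCE with all prevalences at most $p$, and let $\epsilon\in(0,1)$. Algorithm 2 is deterministic and returns a feasible allocation with*

$$h(\hat{\mathbf x})\ge\big(1-\chi\,\theta(p)-\epsilon\big)h(\mathbf x^*)\ge\big(1-\kappa\,\theta(p)-\epsilon\big)h(\mathbf x^*).$$

*It uses $2^{O(\epsilon^{-6}\log(2/\epsilon))}\cdot Km\log(2K)\log^2(2b_{\max})$ operations.*

PROOF. Each tree edge adds one expensive unit or at least $\gamma D$ cheap cost, and no cheap region is marked when $D=0$. So every tree has depth at most $t+1/\gamma$.

Consider the tree for the pair of Lemma 6, and take a deepest node $\mathbf a$ with $\mathbf a\le\mathbf x^\circ$. Alternative (a) of Lemma 9 would give a child with the same property, so (b) holds. Lemmas 10, 9, 7 and 6, with $V\le\mathrm{OPT}$, now give

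$$h(\hat{\mathbf x})\ge(1-8\delta)(1-4\delta)(1-\delta)\Gamma(\mathbf x^*)-\delta\,\mathrm{OPT}\ge\Gamma(\mathbf x^*)-14\delta\,\mathrm{OPT}.\tag{10}$$

The ratio follows from Lemma 5, Proposition 4 and $15\delta\le\epsilon$.

There are $O(\delta^{-1}\log^2(2b_{\max}))$ trees. A node runs at most $(t+1)(t/\delta+1)^{tT}=2^{O(\delta^{-4}\log(1/\delta))}$ sweeps. Since $n\le K(1/\gamma+1)$, a sweep marks at most $T(tM+1/\gamma+1)$ regions. Each tree therefore has $2^{O(\delta^{-6}\log(1/\delta))}$ nodes.

A round evaluates $O(n+K\delta^{-1}\log(n/\delta))$ gains and at most $K$ scores. Each takes $O(m)$ operations if the exponents $\mathbf p_\omega\cdot\mathbf y$ are maintained. After the regions are sorted by cost once, each $R_{rj}$ is found in one scan. A sweep and its rounding thus take $\delta^{-O(1)}Km\log(2K)$ operations. □

**COROLLARY 12 (CASES WITH NO CURVATURE LOSS).** *The ratio $1-\epsilon$ can be achieved*

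*(i) for DLM and ENCD, within the time bound of Theorem 11;*

*(ii) for every instance in which each function $1-\prod_iq_{i\omega}^{x_i}$ has total curvature at most $\kappa_0<1$, in $O_{\epsilon,\kappa_0}(Km\log(2K)\log^2(2b_{\max}))$ operations.*

PROOF. (i) ENCD is separable, so $\chi=0$. DLM is solved by one sample if some prevalence equals one. Otherwise it equals $1-e^{-\mathbf d\cdot\mathbf x}$ with $d_i=-\ln q_i$. Apply Theorem 11 to the linear function $\mathbf d\cdot\mathbf x$, and use $1-e^{-(1-\epsilon)x}\ge(1-\epsilon)(1-e^{-x})$.

(ii) A scenario with $\mathbf p_\omega=\mathbf 0$ is confined. If $p_{i\omega}>0$, the hypothesis gives $\prod_{j\ne i}q_{j\omega}^{b_j}\ge1-\kappa_0$, and so $\sum_{j\ne i}p_{j\omega}b_j\le-\ln(1-\kappa_0)$. Decrease $\epsilon$ until $1/\delta\ge-\ln(1-\kappa_0)$. Every scenario is then confined, so $\Gamma=h$ and (10) applies. □

## 6 Matching Lower Bounds

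We first show that the ratio of Theorem 11 is tight. We use the following form of Feige's theorem. The equal set sizes and the partition can also be read from the reduction in [6, Section 3.2], applied to ordinary coverage.

**THEOREM 13 (FEIGE [13, SECTION 5]).** *Fix $\zeta>0$. Suppose we are given $k$ and subsets $S_1,\dots,S_K$ of an $N$-element universe, each of size $N/k$, with the promise that $k$ of them partition the universe. Unless P = NP, no polynomial-time algorithm always finds $k$ sets that cover at least $(1-1/e+\zeta)N$ elements.*

As in the lower bound of [21], we control the curvature by adding a nearly linear term to a hard instance.

**THEOREM 14 (TIGHTNESS OF THE RATIO).** *Fix rationals $\kappa_0,p\in(0,1]$ and $\epsilon>0$. Unless P = NP, no polynomial-time algorithm achieves the ratio $1-\kappa_0\theta(p)+\epsilon$ on instances with $\kappa\le\kappa_0$ and prevalences at most $p$. This holds even with unit costs, $\mathbf d=\mathbf 0$, and weights summing to one.*

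PROOF. Fix a rational $0<\zeta<\min\{\kappa_0,\epsilon/2\}$ and take a set system as in Theorem 13. We may assume $k\ge2/(p\zeta)$, since smaller $k$ can be handled by enumeration. Put $\kappa_1=\kappa_0-\zeta$ and $\rho=\min\{p,\zeta/k\}$. Create one unit-cost region per set, let $B=k$, and define

$$h(\mathbf x)=\frac{\kappa_1}pF(\mathbf x)+\frac{1-\kappa_1}{k\rho}\sum_i\big(1-(1-\rho)^{x_i}\big),\qquad F(\mathbf x)=\frac1N\sum_{v=1}^N\Big(1-(1-p)^{\sum_{i:v\in S_i}x_i}\Big).$$

This has the form (2), and rescaling the weights to sum to one changes no ratio. We have $h(\mathbf e_i)=1/k$ and

$$h(\mathbf e_i\mid\mathbf b-\mathbf e_i)\ge\frac{(1-\kappa_1)(1-\rho)^{k-1}}k\ge\frac{(1-\kappa_1)(1-\zeta)}k\ge\frac{1-\kappa_0}k.$$

So $\kappa\le\kappa_0$. The promised partition has value one.

The assumed algorithm finds a feasible $\mathbf x$ with $h(\mathbf x)\ge1-\kappa_1\theta(p)+\zeta$. The second term of $h(\mathbf x)$ is at most $1-\kappa_1$. Hence $F(\mathbf x)\ge1-e^{-p}+p\zeta$.

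Regard $\mathbf x$ as a list of at most $k$ sets. Then $F(\mathbf x)$ is the expected covered fraction when each entry is kept independently with probability $p$. Apply Lemma 2 to the multilinear extension of coverage on this list. It gives at most $\min\{k,pk+1\}$ sets that cover at least an $F(\mathbf x)$ fraction of the universe.

Extend these sets greedily to $k$ sets. Because a partition exists, each greedy step multiplies the uncovered fraction by at most $1-1/k$. The final uncovered fraction is therefore at most

$$(e^{-p}-p\zeta)\,e^{-(1-p)+1/k}\le e^{-1-p\zeta+1/k}\le e^{-1-p\zeta/2}.$$

This is a constant below $1/e$, so P = NP by Theorem 13. □

Since $\chi\le\kappa$, the same bound holds for instances with $\chi\le\kappa_0$. We next show that the superpolynomial dependence on $1/\epsilon$ is unavoidable.

**THEOREM 15 (DEPENDENCE ON THE PRECISION).** *Unless P = NP, no algorithm achieves the ratio $1-\kappa\theta(p)-\epsilon$ on all instances, with $p$ the largest prevalence of the instance, in time polynomial in the input size and $1/\epsilon$.*

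PROOF. We reduce from deciding whether a $K$-vertex graph has an independent set of size $k\le K$. Make each vertex a unit-cost region, and set $B=k$ and $p=1/(3K^3)$. For each edge, create a scenario with prevalence $p$ at its endpoints and zero elsewhere. Add single-region scenarios of prevalence $p$ until each region lies in exactly $K$ scenarios. All weights are one, and $\mathbf d=\mathbf 0$.

An independent set of size $k$ has value $Kkp$. Any other feasible allocation either has fewer than $k$ units or puts $l\ge2$ units into some scenario. Since $1-(1-p)^l\le lp-p^2$ for $l\ge2$, its value is at most $Kkp-p^2\le(1-p/K^2)Kkp$.

Each scenario contains at most two regions, so $\kappa\le1-(1-p)^{2k}\le2Kp$. Hence $\kappa\theta(p)\le Kp^2=p/(3K^2)$. With $\epsilon=p/(3K^2)=1/(9K^5)$, the promised ratio exceeds $1-p/K^2$. The algorithm must therefore return an independent set of size $k$ whenever one exists. □

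## 7 Discussion

The gain over $1-\kappa/e$ is largest at low prevalence, which is the usual situation in early surveillance. Table 1 evaluates both formulas at four parameter pairs taken from [17, Table 2]. We report no experiments.

**Table 1: Worst-case guarantees for SCENARIO SURVEILLANCE, with $\epsilon$ omitted.**

| $\kappa$ | $p$ | $1-\kappa/e$ | $1-\kappa\theta(p)$ |
|---|---|---|---|
| 0.62 | 0.094 | 0.772 | 0.972 |
| 0.96 | 0.144 | 0.647 | 0.934 |
| 1.00 | 0.182 | 0.632 | 0.914 |
| 0.89 | 0.217 | 0.673 | 0.910 |

Algorithm 2 needs no estimate of either curvature. Its dependence on $\epsilon$ is very large, so it is a theoretical benchmark and does not replace greedy methods in practice.

### 7.1 Modeling and computational assumptions

Samples must be independent given the scenario, but prevalences may be arbitrarily correlated across regions. The scenarios must be listed explicitly. Theorem 11 does not extend to arbitrary DR-submodular functions given by an oracle. It also does not cover regional capacities or start-up costs: our slots and packets assume that any region can take further units at the same price.

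For rational input, all costs and iterates are rationals of polynomial length when $\epsilon$ is fixed. Exponentials and logarithms are needed only for scores, gains and objective values. Errors in these quantities enter the proofs additively, over $K\delta^{-O(1)}$ comparisons along the successful sweep and its rounding. Evaluating them to additive accuracy $V(\delta/K)^{O(1)}$ by standard methods [5] therefore costs only a further $O(\delta)$ in the ratio. For fixed $\epsilon$, the algorithm thus also runs in polynomial time in the bit model.

## 8 Conclusion

We determined the approximability of uncapacitated surveillance allocation over an explicit list of outbreak scenarios. For fixed positive bounds $\kappa_0$ on curvature and $p$ on prevalence, the threshold is $1-\kappa_0\theta(p)$ unless P = NP. The earlier ratio $1-\kappa_0/e$ is its endpoint at $p=1$. For every fixed $\epsilon$, a deterministic algorithm comes within $\epsilon$ of the threshold using a nearly linear number of operations in the size of the prevalence table.
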